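# The Optimal Width of Attentive Walk-Aggregating Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Walk-aggregating graph neural networks compress the walk counts of a graph into a short vector. For the attentive model AWARE, the existing learning guarantee uses sparsity and the restricted isometry property (RIP), and its compression error decays as $r^{-1/4}$ in the width $r$. We determine the optimal rate. With $K$ attribute values, walks of length at most $T$, $M$ samples and a norm bound $B$, we learn a network of width $r$ with expected excess logistic risk
$$O\Big(B\sqrt{T\log K/M}+T^2B^2\,r^{-T/(T-1)}\Big).$$
The bound needs no sparsity, no RIP and no complexity condition on the attention scores. For $T\ge3$ and large $K$, both terms are optimal up to polynomial factors in $T$. If the vertex embedding is drawn before seeing the data, the optimal dependence on the width is $1/r$. The main tool is an unbiased low-rank approximation of symmetric tensors whose variance is dimension-free and decays faster than the Monte Carlo rate. We also show that the RIP hypothesis of the earlier guarantee cannot hold as stated. Our bound is relative to the predictors that AWARE can express at unlimited width. With layer-dependent embeddings, it holds relative to all linear classifiers on walk counts that obey the norm bound.

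## 1 Introduction

Graph neural networks (GNNs) are widely used to predict properties of molecules and other graph-structured objects. One family of GNNs embeds each walk by multiplying the embeddings of its vertices, and then sums over walks (Liu et al., 2019). The AWARE model of Demirel et al. (2022) adds attention scores, so that walks relevant to the label can receive more weight.

The number of walk types grows exponentially with the walk length, while the network keeps only $r$ numbers per length. It is therefore important to know how much accuracy this compression costs. The main learning theorem of Demirel et al. (2022, Theorem 3) bounds the excess risk by
$$2\epsilon+O\Big(\sqrt{(rT+\mathcal C_\epsilon)/M}\Big)+B\cdot O\Big(\sqrt{\epsilon_0+\mathcal C_\epsilon/M}\Big).\tag{1}$$
Here $\mathcal C_\epsilon$ contains a log covering number of the attention class, the walk counts are $s$-sparse, and the compression map is assumed to have the $(2s,\epsilon_0)$-RIP. Their Theorem 2 asks for width of order $Ts^3\log K/\epsilon_0^2$. The compression term $B\sqrt{\epsilon_0}$ thus decays as $r^{-1/4}$.

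In this paper, we replace (1) by a bound with the optimal dependence on $r$, $M$ and $B$. Our analysis has three parts.

- **Representation.** Every predictor that AWARE can express has an unbiased random approximation of width $r$ with relative variance $O(T^2r^{-T/(T-1)})$ in every direction (Theorem 1).
- **Learning.** The excess risk is $O(B\sqrt{T\log K/M}+T^2B^2r^{-T/(T-1)})$ for an arbitrary class of pairwise scores (Theorem 3). With a fixed random embedding, which is the setting of (1), the second term is $O(TsB^2/r)$.
- **Optimality.** Lower bounds on cliques and stars show that both exponents of $r$ are exact, and that the sample term is optimal up to a factor $O(\sqrt T)$ (Theorems 4 and 5).

The benchmark in (1) also needs a correction. AWARE cannot compete with every linear classifier on ordered walk counts, and its compression map never has the assumed RIP (Proposition 1). We prove our results for the unchanged architecture against the classifiers that it can express. Corollary 1 then recovers the full benchmark of (1) by giving each layer its own embedding.

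## 2 Related Work

**Compressed learning for walk aggregation.** The closest results are those of Liu et al. (2019) and Demirel et al. (2022). The former has no attention and uses unordered counts of walks without repeated attributes, so Proposition 1 does not affect it. Both rely on the compressed learning theorem of Calderbank et al. (2009) and Arora et al. (2018), which produces the term $B\sqrt{\epsilon_0}$. Sharper embedding theorems exist for bounded orthonormal systems (Haviv and Regev, 2016) and for Khatri–Rao matrices (Beretta and Musco, 2026). No improvement in RIP estimates can make this term decay faster than $r^{-1/4}$, because the Welch bound forces $\epsilon_0=\Omega(r^{-1/2})$ when $K\ge2r$.

**Sampling and low-rank approximation.** Squared error of order $1/r$ is the usual outcome of Maurey's sampling argument (Pisier, 1981) and of random features for polynomial kernels (Kar and Karnick, 2012). Budzinskiy (2024) obtains this rate, up to a logarithm, for entrywise tensor approximation. Faster rates are known under spectral decay (Bach, 2017) or in bounded dimension (Siegel and Xu, 2024). Gunn (2026) uses complex random vectors to sketch symmetric tensors without bias. Our Lemma 2 and Theorem 2 adapt these sampling ideas.

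Theorem 1 treats a random subspace exactly and samples a correction. This is related to the Hutch++ trace estimator (Meyer et al., 2021) and to integration on random subspaces (Barvinok, 2007). To our knowledge, the dimension-free exponent $T/(T-1)$ for tensors of order $T\ge3$ is new.

**Statistical tools.** Lemma 5 uses the maximal inequality argument from multiple kernel learning (Cortes et al., 2010). Our width lower bound combines sign counting (Warren, 1968; Maiorov, 1999) with the polynomial designs of Nisan and Wigderson (1994). Our sample lower bound follows the Fano method for sparse regression (Raskutti et al., 2011).

## 3 Preliminaries

**Graph data.** Graphs are finite, nonempty and undirected. Each vertex $i$ has an attribute $a_i\in[K]$, and $K,T\ge2$. A walk of length $n$ has $n$ vertices, and its *type* is its sequence of attributes. The *walk statistics* $c(G)$ count the walks of each type of length at most $T$. They lie in
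$$\mathcal X=\bigoplus_{n=1}^T(\mathbb R^K)^{\otimes n}.$$
We write $x_n$ for the $n$-th component of $x\in\mathcal X$ and $\|\cdot\|$ for the Euclidean norm. A vector $x$ is *symmetric* if $x(v)$ is unchanged when the letters of $v$ are permuted. The orthogonal projection onto symmetric vectors is $\Pi$.

**Walk attention.** A score table $S\in\mathbb R^{K\times K}$ gives a type $v$ of length $n$ the weight $\lambda_S(v)=\prod_{t<n}S(v_t,v_{t+1})$. Let $\Lambda_S$ be the diagonal operator with these entries.

**Walk aggregation.** A network of width $r$ consists of a score table $S$, an embedding $W\in\mathbb R^{r\times K}$ with columns $W(a)$, and readout vectors $\theta_1,\dots,\theta_T\in\mathbb R^r$. It computes
$$[F_{(1)}]_i=W(a_i),\qquad [F_{(n)}]_i=W(a_i)\odot\sum_{j\sim i}S(a_j,a_i)[F_{(n-1)}]_j,$$
and outputs $\sum_{n,i}\langle\theta_n,[F_{(n)}]_i\rangle$. This is AWARE under Assumptions 1 and 2 of Demirel et al. (2022), the setting of (1). They write the score as a function of two vertex embeddings. Every table has that form once the columns of $W$ are distinct, which one extra row with zero readout ensures.

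By induction, $[F_{(n)}]_i$ is the sum of $\lambda_S(v)\,W(v_1)\odot\cdots\odot W(v_n)$ over walks of length $n$ ending at $i$, where $v$ is the type of the walk. Hence, as in their Theorem 1, the output is
$$\langle g,\Lambda_Sc(G)\rangle,\qquad g_n=\sum_{j=1}^r\theta_{nj}\,w_j^{\otimes n},\tag{2}$$
where $w_j$ is the $j$-th row of $W$. Let $\mathcal R_r$ be the set of all such $g$. It is closed under scaling, and $\mathcal R_r+\mathcal R_{r'}\subseteq\mathcal R_{r+r'}$. By polarization, $\bigcup_r\mathcal R_r$ is exactly the space of symmetric vectors.

**Risk and benchmark.** Let $\mathcal G$ be a set of admissible graphs and $\mathcal D$ a distribution on $\mathcal G\times\{\pm1\}$. With $\ell(f,y)=\log(1+e^{-yf})$, define
$$\ell_{\mathcal D}(S,\gamma)=\mathbb E\,\ell\big(\langle\gamma,\Lambda_Sc(G)\rangle,y\big),\qquad R(S)=\sup_{G\in\mathcal G}\|\Lambda_Sc(G)\|.$$
We write $\ell_{\mathcal S}$ for the empirical risk on a sample $\mathcal S$ of $M$ independent examples. Let $\mathcal W$ be any nonempty set of tables with $R(S)<\infty$, and set
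$$\mathcal H_B=\{(S,\gamma):S\in\mathcal W,\ \gamma\text{ symmetric},\ R(S)\|\gamma\|\le B\},\qquad \ell_B^*=\inf_{\mathcal H_B}\ell_{\mathcal D}.$$
Take $\mathcal G$ to be the support of the graph distribution and $\gamma=\Lambda_S^{-1}\beta^*$, where $\beta^*$ is the best linear classifier on $c(G)$. Then $R(S)\|\gamma\|$ is the quantity whose minimum over $S$ appears as $B$ in (1).

## 4 Learning by Fitting and Compressing

Our learner first fits a predictor of unlimited width and then compresses it. In the *trained* mode, the compression step chooses $W$. In the *fixed* mode, $W$ is drawn in advance and the compression step chooses only the readout.

> **Algorithm 1.** Input: a sample $\mathcal S$, a bound $B$ and a width $r$.
>
> 1. Choose $(\hat S,\hat\gamma)\in\mathcal H_B$ whose empirical risk is within $B/\sqrt M$ of the infimum.
> 2. Draw $g\in\mathcal R_r$ with mean $\hat\gamma$, using Theorem 1 (trained) or Theorem 2 (fixed).
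> 3. Output the network $(\hat S,g)$.

This differs from the estimator in (1), which minimizes the empirical risk after compression. The regularizer $R(S)$ depends on the set $\mathcal G$, but on no other information about $\mathcal D$.

## 5 Theoretical Analysis

We address two questions: *how well can a network of width $r$ imitate one of unlimited width, and how accurately can it be learned?* Sections 5.1 and 5.2 give upper bounds, and Section 5.3 shows that they are sharp. Section 5.4 treats layer-dependent embeddings and nonlinear activations. The standard facts (A1)–(A4) that we use are stated in Appendix A.

### 5.1 The Effect of Width on Representation

We first explain why the benchmark must be restricted.

**Proposition 1.**

1. For every $W$, the map sending $e_v$ to $W(v_1)\odot\cdots\odot W(v_n)$ in block $n$ has a nonzero 2-sparse vector in its kernel. It therefore fails the $(2s,\epsilon_0)$-RIP for all $s\ge1$ and $\epsilon_0<1$.
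2. For $T\ge5$, there is a distribution on which linear classifiers on $c(G)$ have arbitrarily small risk, while every network has risk at least $\log2$.

*Proof.* For the first claim, take $e_{(1,2)}-e_{(2,1)}$.

For the second, consider the path labelled by a word $v$ of length $T$. Let $G_v^+$ be its disjoint union with a copy that has both ends deleted. Let $G_v^-$ be the disjoint union of the two copies that have one end deleted. Only two walks of length at most $T$ visit both ends of the path. Inclusion–exclusion gives $c(G_v^+)-c(G_v^-)=e_v+e_{\bar v}$, where $\bar v$ is the reversed word.

Take $v=(1,1,2,1,\dots,1)$ and $v'=(1,2,1,\dots,1)$. For $G=G_v^+\sqcup G_{v'}^-$ and $G'=G_v^-\sqcup G_{v'}^+$,
$$c(G)-c(G')=e_v+e_{\bar v}-e_{v'}-e_{\bar v'}\ne0.$$
The four words are permutations of one another, and each has weight $S(1,2)S(2,1)S(1,1)^{T-3}$. By (2), every network has the same output on $G$ and $G'$. On the other hand, $c(G)$ and $c(G')$ are distinct and have the same nonzero first component, so they are linearly independent. Give the two graphs equal probability and opposite labels. ∎

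The next theorem shows that every symmetric vector can be compressed, at a rate that does not involve $K$.

**Theorem 1.** There is an absolute constant $C_0$ with the following property. For $r\ge T+1$, let
$$\varepsilon_{\rm tr}=\min\Big\{\frac{2(T+1)}r,\ \frac{C_0T^2}{r^{T/(T-1)}}\Big\}.$$
For every symmetric $\gamma$, there is a random $g\in\mathcal R_r$ such that $\mathbb Eg=\gamma$ and
$$\mathbb E\langle g-\gamma,x\rangle^2\le\varepsilon_{\rm tr}\|\gamma\|^2\|x\|^2\qquad\text{for all }x\in\mathcal X.$$

*Proof.* We may assume that $\|\gamma\|=1$ and, replacing $x$ by $\Pi x$, that $x$ is symmetric. Associate with $x$ the polynomial
$$p_x(w)=\sum_{n=1}^T\frac{x_n^\top w^{\otimes n}}{\sqrt{n!}},\qquad w\in\mathbb C^K.$$
Transposes do not conjugate, and $\nabla$ denotes the complex gradient. By symmetry, $\partial_ap_x(w)=\sum_n n\,x_n^\top(e_a\otimes w^{\otimes(n-1)})/\sqrt{n!}$.

Let $w$ be a centered circular complex Gaussian vector with $\mathbb Eww^*=\Sigma$. For real symmetric $x,x'$ and any matrix $D$, Wick's formula (A1) gives
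$$\mathbb E\,p_x(w)\overline{p_{x'}(w)}=\sum_nx_n^\top\Sigma^{\otimes n}x_n',\tag{3}$$
$$\mathbb E\,\nabla p_x(w)^\top D\,\overline{\nabla p_{x'}(w)}=\sum_nn\,x_n^\top\big(D\otimes\Sigma^{\otimes(n-1)}\big)x_n'.\tag{4}$$
We call $w$ *standard* when $\Sigma=I$. The first lemma lets a real network evaluate $p_x$ at a complex point.

**Lemma 1.** For $w\in\mathbb C^K$ and $\kappa_1,\dots,\kappa_T\in\mathbb C$, the vector $(\operatorname{Re}(\kappa_nw^{\otimes n}))_{n\le T}$ lies in $\mathcal R_{T+1}$, with rows that depend only on $w$.

*Proof.* Put $\omega=e^{i\pi/(T+1)}$ and take the real rows $b_k=\omega^kw+\omega^{-k}\bar w$ for $0\le k\le T$. In the expansion of $\omega^{-kn}b_k^{\otimes n}$, a term with $j$ factors $\bar w$ has coefficient $\omega^{-2jk}$. Its average over $k$ is zero for $1\le j\le T$. Hence
$$w^{\otimes n}=\frac1{T+1}\sum_{k=0}^T\omega^{-kn}b_k^{\otimes n}.$$
Multiply by $\kappa_n$ and take real parts. ∎

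**Lemma 2.** For every symmetric $\beta$, there is a random $g\in\mathcal R_{T+1}$ with $\mathbb Eg=\beta$ and $\mathbb E\langle g,x\rangle^2\le\|\beta\|^2\|x\|^2$ for all $x$.

*Proof.* Assume $\beta\ne0$. By (3), $|p_\beta|^2/\|\beta\|^2$ is a probability density relative to the standard Gaussian law. Draw $w$ from it, and define $g$ by
$$\langle g,x\rangle=\|\beta\|^2\operatorname{Re}\big(p_x(w)/p_\beta(w)\big).$$
Lemma 1 gives $g\in\mathcal R_{T+1}$. For a standard $\zeta$, the mean of $\langle g,x\rangle$ is $\operatorname{Re}\mathbb E\,p_x(\zeta)\overline{p_\beta(\zeta)}=\langle\beta,x\rangle$. Its second moment is at most $\|\beta\|^2\mathbb E|p_x(\zeta)|^2\le\|\beta\|^2\|x\|^2$. ∎

Averaging $\lfloor r/(T+1)\rfloor$ independent copies proves the bound $2(T+1)/r$.

To improve on it, fix integers
$$L\ge T^2,\qquad m\ge\binom{L+T-1}{T-1}.\tag{5}$$
Let $U\in\mathbb C^{K\times L}$, $z\in\mathbb C^L$ and $\zeta\in\mathbb C^K$ have standard complex Gaussian entries, and let $\tau$ be uniform on $[0,1]$, all independent. Define
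$$w=\sqrt{1-\tau}\,\zeta+\sqrt{\tau/L}\,Uz,\qquad \Delta=UU^*/L-I,$$
$$A_U(x)=\mathbb E\Big[p_x\big(Uz/\sqrt L\big)\,\overline{p_\gamma\big(Uz/\sqrt L\big)}\ \Big|\ U\Big],\qquad Y_x=\nabla p_x(w)^\top\Delta\,\overline{\nabla p_\gamma(w)}.$$
The next lemma splits $\gamma$ into a part that can be computed exactly and a correction that we will sample.

**Lemma 3.** For every $U$,
$$\langle\gamma,x\rangle=A_U(x)-\mathbb E[Y_x\mid U].$$
Moreover, $A_U(x)=\sum_{j=1}^m\psi_j^\top\nabla p_x(b_j)$ for some $b_j,\psi_j\in\mathbb C^K$ that do not depend on $x$.

*Proof.* Given $U$ and $\tau$, the covariance of $w$ is $I+\tau\Delta$. Let
$$\Phi(\tau)=\sum_nx_n^\top(I+\tau\Delta)^{\otimes n}\gamma_n.$$
Then $\Phi(0)=\langle\gamma,x\rangle$, and $\Phi(1)=A_U(x)$ by (3). Symmetry and (4) give $\Phi'(\tau)=\mathbb E[Y_x\mid U,\tau]$. Integrating proves the identity.

The range $V$ of $U$ has dimension at most $L$. By (5), the polynomials on $V$ of degree at most $T-1$ form a space of dimension at most $m$. Choose $b_1,\dots,b_m\in V$ such that only the zero element of this space vanishes at all of them.

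Now allow $x$ to be complex and symmetric. If $\nabla p_x(b_j)=0$ for every $j$, then $\nabla p_x$ vanishes on $V$. Since $p_x(0)=0$, so does $p_x$, and thus $A_U(x)=0$. The linear functional $A_U$ therefore vanishes on the common kernel of the functionals $x\mapsto\partial_ap_x(b_j)$, so it is a linear combination of them. ∎

To control the correction, put
$$u=Uz/\|z\|,\qquad H_x=\|\nabla p_x(w)\|^2+\frac1T\,|u^\top\nabla p_x(w)|^2.$$
Note that $Y_x=0$ whenever $H_\gamma=0$. We read $0/0$ as $0$.

**Lemma 4.** We have $\mathbb EH_x\le4T\|x\|^2$ and $\mathbb E\big[|Y_x|^2/H_\gamma\big]\le8T\|x\|^2/L$.

*Proof.* Complete $z/\|z\|$ to an orthonormal basis of $\mathbb C^L$, and let $u_1=u,u_2,\dots,u_L$ be the images of this basis under $U$. By unitary invariance, these are independent standard vectors, independent of $(\tau,z,\zeta)$. Also $UU^*=\sum_lu_lu_l^*$. With $\rho=\|z\|/\sqrt L$,
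$$w=\sqrt{1-\tau}\,\zeta+\sqrt\tau\,\rho\,u.$$

Condition on $(\tau,z)$, and set $h=(1-\tau+\tau\rho^2)^{1/2}$ and $\alpha=\sqrt\tau\rho/h\in[0,1]$. We can write $w=h\xi$ and $u=\alpha\xi+\sqrt{1-\alpha^2}\,\xi'$, with $\xi,\xi'$ independent and standard. Equation (4) gives
$$\mathbb E\big[\|\nabla p_x(w)\|^2\mid\tau,z\big]=\sum_nn\,h^{2n-2}\|x_n\|^2.$$
Euler's identity gives $\xi^\top\nabla p_x(h\xi)=\sum_nn\,h^{n-1}p_{x_n}(\xi)$. Averaging first over $\xi'$ and then using (3), we get
$$\mathbb E\big[|u^\top\nabla p_x(w)|^2\mid\tau,z\big]=\sum_n\big(\alpha^2n^2+(1-\alpha^2)n\big)h^{2n-2}\|x_n\|^2.$$
Thus $\mathbb E[H_x\mid\tau,z]\le2T\sum_nh^{2n-2}\|x_n\|^2$. For integers $0\le j<T$, convexity gives $h^{2j}\le1-\tau+\tau\rho^{2j}$, and
$$\mathbb E\rho^{2j}=\prod_{i=0}^{j-1}(1+i/L)\le e^{T^2/(2L)}<2.$$
This proves the first bound.

For the second, condition on $(\tau,z,\zeta,u)$. This fixes $a=\nabla p_x(w)$, $b=\nabla p_\gamma(w)$, $H_x$ and $H_\gamma$. We have
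$$LY_x=\sum_{l=1}^L\Big[(a^\top u_l)\,\overline{(b^\top u_l)}-a^\top\bar b\Big].$$
The first summand is fixed, and its modulus is at most $T\sqrt{H_xH_\gamma}$ by Cauchy–Schwarz. The other summands are independent and centered. By (A1), each has variance $\|a\|^2\|b\|^2\le H_xH_\gamma$. The conditional mean of $|Y_x|^2$ is therefore at most
$$\frac{T^2+L-1}{L^2}H_xH_\gamma\le\frac2LH_xH_\gamma.$$
Divide by $H_\gamma$ and apply the first bound. ∎

We now construct $g$. Let $Z(U)=\mathbb E[H_\gamma\mid U]$, which is positive because $\gamma\ne0$. By Lemma 4 and Markov's inequality, the event $Z(U)\le8T$ has probability at least $1/2$. Draw $U$ conditioned on this event. Given $U$, draw $m$ independent triples $(\tau,z,\zeta)$ with density $H_\gamma/Z(U)$ relative to their original law. Define a real symmetric vector $g^{(0)}$ by
$$\langle g^{(0)},x\rangle=\operatorname{Re}\Big[A_U(x)-\frac{Z(U)}m\sum_{j=1}^m\frac{Y_x^{(j)}}{H_\gamma^{(j)}}\Big].\tag{6}$$
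By Lemma 3, its conditional mean is $\gamma$ for every $U$, so conditioning $U$ creates no bias. The conditional variance of (6) is at most $\frac{Z(U)}m\mathbb E[|Y_x|^2/H_\gamma\mid U]$, where the expectation uses the original law. Lemma 4 now gives
$$\mathbb E\langle g^{(0)}-\gamma,x\rangle^2\le\frac{8T}m\cdot2\cdot\frac{8T}L\|x\|^2=\frac{128T^2}{mL}\|x\|^2.$$

The right side of (6) is a sum of $2m$ terms of the form $\operatorname{Re}\psi^\top\nabla p_x(b)$. Replace each by $\operatorname{Re}(p_x(b+t\psi)-p_x(b))/t$, and halve $t>0$ until the resulting vector $g^{(1)}$ satisfies $\|g^{(0)}-g^{(1)}\|^2\le T^2/(mL)$. Lemma 1 shows that $g^{(1)}\in\mathcal R_{4m(T+1)}$.

Finally, apply Lemma 2 to $g^{(0)}-g^{(1)}$ with fresh randomness, and add the result to $g^{(1)}$. The sum $g$ lies in $\mathcal R_{5m(T+1)}$ and has conditional mean $g^{(0)}$. Hence $\mathbb Eg=\gamma$ and
$$\mathbb E\langle g-\gamma,x\rangle^2\le\frac{129T^2}{mL}\|x\|^2.\tag{7}$$

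It remains to choose $m$ and $L$. Put $k=T-1$ and $\mu=r^{1/k}$, so that $r\mu=r^{T/(T-1)}$. If $\mu\le700T$, then $2(T+1)/r\le2100T^2/(r\mu)$, and the first construction suffices. Otherwise take
$$m=\Big\lfloor\frac r{5(T+1)}\Big\rfloor\ge\frac r{15T},\qquad L=\Big\lfloor\frac{k\,m^{1/k}}{2e}\Big\rfloor.$$
Since $15T\le30^k$, we have $m^{1/k}\ge\mu/30$, and so $L\ge T\mu/700\ge T^2$. Also $\binom{L+k}k\le(2eL/k)^k\le m$. Thus (5) holds, and the factor in (7) is $O(T^2/(r\mu))$. Using the better of the two constructions completes the proof. ∎

The embedding above depends on $\gamma$. The next theorem uses one random embedding for all targets.

**Theorem 2.** For $r\ge T+1$, there is a distribution over $W\in\mathbb R^{r\times K}$ with the following property. For every symmetric $\gamma$, a readout can be chosen so that the vector $g$ in (2) satisfies $\mathbb Eg=\gamma$ and
$$\mathbb E\langle g-\gamma,x\rangle^2\le\frac{2(T+1)}r\,\|\gamma\|^2\min\big\{\|x\|_1^2,\ 4^TT!\,\|x\|^2\big\}\qquad\text{for all }x\in\mathcal X.$$

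*Proof.* Let $\zeta\in\mathbb C^K$ have independent coordinates that are uniform on the unit circle. The monomials $\zeta^\alpha$, indexed by multisets $\alpha$ of attributes, are orthonormal. Let $\gamma_\alpha$ be the common value of $\gamma$ on the orderings of $\alpha$, and let $x_\alpha$ be the sum of $x$ over these orderings. Put
$$q(\zeta)=\sum_\alpha\gamma_\alpha\zeta^\alpha,\qquad X(\zeta)=\sum_nx_n^\top\zeta^{\otimes n}=\sum_\alpha x_\alpha\zeta^\alpha.$$
Then $\mathbb EX\bar q=\langle\gamma,x\rangle$, $\mathbb E|q|^2\le\|\gamma\|^2$ and $\mathbb E|X|^2\le T!\,\|x\|^2$.

Take $m=\lfloor r/(T+1)\rfloor$ independent copies $\zeta_j$, and set
$$g_n=\frac1m\sum_{j=1}^m\operatorname{Re}\big(\overline{q(\zeta_j)}\,\zeta_j^{\otimes n}\big).$$
By Lemma 1, $g\in\mathcal R_r$ with rows that do not depend on $\gamma$. It has mean $\gamma$, and the variance of $\langle g,x\rangle$ is at most $\mathbb E|Xq|^2/m$.

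The first bound follows from $|X|\le\|x\|_1$. For the second, note that a monomial of degree at most $2T$ has at most $4^T$ monomial divisors. Applying Cauchy–Schwarz to each coefficient of $Xq$ gives $\mathbb E|Xq|^2\le4^T\,\mathbb E|X|^2\,\mathbb E|q|^2$. ∎

### 5.2 The Effect of Width on Learning

Let $s$ be the largest number of nonzero entries of $c(G)$ over $\mathcal G$. This is only notation, since $s\le2K^T$ always holds. Define
$$N=\min\{2K^T,sM\},\qquad \eta=7B\sqrt{\frac{\log(2N/\delta)}M},\qquad \varepsilon_{\rm fx}=\frac{2(T+1)\min\{s,4^TT!\}}r.$$
The following is our main result.

**Theorem 3.** Let $r\ge T+1$, $B\ge1$ and $\delta\in(0,1)$. Put $\varepsilon=\varepsilon_{\rm tr}$ in the trained mode and $\varepsilon=\varepsilon_{\rm fx}$ in the fixed mode.

1. With probability at least $1-\delta$ over the sample, Algorithm 1 satisfies
$$\mathbb E_g\,\ell_{\mathcal D}(\hat S,g)\le\ell_B^*+\eta+\frac{\varepsilon B^2}8.$$
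2. In the trained mode, let $\tilde g=g\,\|\hat\gamma\|^2/\langle g,\hat\gamma\rangle$ if $\varepsilon\le\delta/4$ and the denominator is nonzero, and let $\tilde g=0$ otherwise. With probability at least $1-4\delta$ over the sample and a single draw of $g$,
$$\ell_{\mathcal D}(\hat S,\tilde g)\le\ell_B^*+3\eta+\frac{5\varepsilon B^2}\delta.$$

*Proof.* By Lemma 5 below, $\ell_{\mathcal D}(\hat S,\hat\gamma)\le\ell_B^*+\eta$ with probability at least $1-\delta$. Fix such a sample. Write $\gamma=\hat\gamma$, and let $\mathcal L=\ell_{\mathcal D}(\hat S,\cdot)$ on the space of symmetric vectors. Set
$$d=\nabla\mathcal L(\gamma),\qquad Q(e)=\mathbb E_G\langle e,\Lambda_{\hat S}c(G)\rangle^2\le R(\hat S)^2\|e\|^2.$$
Since $|\ell'|\le1$ and $\ell''\le1/4$, we have $\|d\|\|\gamma\|\le B$ and
$$\mathcal L(\gamma+e)\le\mathcal L(\gamma)+\langle d,e\rangle+Q(e)/8.\tag{8}$$

(1) Take $e=g-\gamma$. Then $\mathbb Ee=0$, and $\mathbb EQ(e)\le\varepsilon B^2$ by Theorem 1 or 2. In the fixed mode, we use $\|x\|_1^2\le s\|x\|^2$ for $x=\Lambda_{\hat S}c(G)$. Averaging (8) proves the claim.

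(2) If $\gamma=0$, then $\tilde g=\gamma$. If $\varepsilon>\delta/4$, the claimed bound exceeds $\mathcal L(0)=\log2$. We may therefore assume $\gamma\ne0$ and $a:=\sqrt{\varepsilon/\delta}\le1/2$.

Let $d_\perp$ be the component of $d$ orthogonal to $\gamma$. We first show that
$$a\|\gamma\|\|d_\perp\|\le\eta+\tfrac54a^2B^2.\tag{9}$$
If $d_\perp\ne0$, put $\gamma'=\sqrt{1-a^2}\,\gamma-a\|\gamma\|d_\perp/\|d_\perp\|$. Then $\|\gamma'\|=\|\gamma\|$, so $(\hat S,\gamma')\in\mathcal H_B$. Also $\|\gamma'-\gamma\|^2\le2a^2\|\gamma\|^2$. By (8),
$$-\eta\le\mathcal L(\gamma')-\mathcal L(\gamma)\le a^2B-a\|\gamma\|\|d_\perp\|+a^2B^2/4.$$
This gives (9), because $B\ge1$.

Let $e=g-\gamma$. By Theorem 1 and Markov's inequality, with probability at least $1-3\delta$,
$$|\langle e,\gamma\rangle|\le a\|\gamma\|^2,\qquad|\langle e,d_\perp\rangle|\le a\|\gamma\|\|d_\perp\|,\qquad Q(e)\le a^2B^2.$$
On this event, $\kappa=\langle g,\gamma\rangle/\|\gamma\|^2$ satisfies $|\kappa-1|\le a$. The vector $\tilde g-\gamma=(e-(\kappa-1)\gamma)/\kappa$ is orthogonal to $\gamma$. Consequently,
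$$\langle d,\tilde g-\gamma\rangle=\langle d_\perp,e\rangle/\kappa\le2\eta+\tfrac52a^2B^2,\qquad Q(\tilde g-\gamma)\le16a^2B^2.$$
Substituting in (8) completes the proof. ∎

**Lemma 5.** With probability at least $1-\delta$, we have $\ell_{\mathcal D}(\hat S,\hat\gamma)\le\ell_B^*+\eta$.

*Proof.* Identify $(S,\gamma)\in\mathcal H_B$ with the predictor $f(G)=\langle\gamma,\Lambda_Sc(G)\rangle$, which takes values in $[-B,B]$. Fix the sample, and put $c_i=c(G_i)$ and $\nu_v=(\sum_ic_i(v)^2)^{1/2}$. At most $N$ of the numbers $\nu_v$ are nonzero. Cauchy–Schwarz gives
$$\sum_v|\gamma(v)\lambda_S(v)|\,\nu_v\le\|\gamma\|\Big(\sum_i\|\Lambda_Sc_i\|^2\Big)^{1/2}\le B\sqrt M.$$
For independent uniform signs $\chi_i$, it follows from (A2) that
$$\mathbb E_\chi\sup_f\sum_i\chi_if(G_i)\le B\sqrt M\;\mathbb E_\chi\max_{\nu_v>0}\frac{|\sum_i\chi_ic_i(v)|}{\nu_v}\le B\sqrt{2M\log(2N)}.$$

Choose $f^\circ\in\mathcal H_B$, independently of the sample, with risk at most $\ell_B^*+B/\sqrt M$. Define
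$$\Psi=\sup_f\big[(\ell_{\mathcal D}-\ell_{\mathcal S})(f)-(\ell_{\mathcal D}-\ell_{\mathcal S})(f^\circ)\big].$$
Symmetrization and contraction give $\mathbb E\Psi\le2B\sqrt{2\log(2N)/M}$. On $[-B,B]$, the logistic loss ranges over an interval of length $B$. Changing one example therefore changes $\Psi$ by at most $2B/M$. McDiarmid's inequality gives $\Psi\le\mathbb E\Psi+B\sqrt{2\log(1/\delta)/M}$ with probability at least $1-\delta$. On this event, the excess risk is at most $\Psi+2B/\sqrt M\le\eta$. ∎

**Remark.** The following widths make the compression term at most $\alpha\in(0,1)$, up to absolute constants.

| Guarantee | Width |
|---|---|
| Demirel et al. (2022), as stated | $Ts^3B^4\log K/\alpha^4$ |
| Theorem 3(1), fixed embedding | $T\min\{s,4^TT!\}\,B^2/\alpha$ |
| Theorem 3(1), trained embedding | $\min\{TB^2/\alpha,\ T^2(B^2/\alpha)^{1-1/T}\}$ |

The sample term also improves. The term $\sqrt{rT/M}$ in (1) is gone, and the log covering number of the attention class is replaced by $\log N$. In particular, $\mathcal W$ may contain unbounded tables and tables for which $\Lambda_S$ is singular.

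### 5.3 Lower Bounds

In this subsection, $\mathcal W$ contains all tables, and $c,C>0$ denote absolute constants. Write $\operatorname{sig}(t)=1/(1+e^{-t})$. In each construction, $\mathcal G$ is finite and the Bayes predictor belongs to $\mathcal H_B$. The first bound holds for all networks, however large their weights are and however they are trained.

**Theorem 4.** Let $T\ge3$, $r\ge1$, $B>0$ and $K\ge CT^4r^{1/(T-1)}$.

1. There are $\mathcal G$ and $\mathcal D$ such that every network of width $r$ has risk at least
$$\ell_B^*+c\min\{1,\ B^2T^{-9}r^{-T/(T-1)}\}.$$
2. For every distribution over $W\in\mathbb R^{r\times K}$, there are $\mathcal G$ and $\mathcal D$ such that the infimum of the risk over $S$ and $\theta$, averaged over $W$, is at least
$$\ell_B^*+c\min\{1,\ B^2T^{-9}r^{-1}\}.$$

*Proof.* Put $\nu=T-1$ in case 1 and $\nu=T$ in case 2. Let $A=10^4$, and choose a power of two $q$ with
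$$AT^2r^{1/\nu}\le q<2AT^2r^{1/\nu}.$$
We use $K_0=T^2q\le K$ attribute values. The number of relevant free parameters is $P=K_0^2+rT+rK_0$ in case 1. For a given $W$, it is $P=K_0^2+rT$ in case 2. Set $J=100TP$, so that $J=O(T^9r^{T/\nu})$.

We have $q^{T-2}\ge AT^{2T-4}\ge AT^5/27$ and $q^T\ge A^3T^6r$. In case 1, we also have $q^{T-1}\ge A^2T^4r$. These inequalities bound each term of $100TP$ by $q^T/3$. Hence $J\le q^T$.

*The graphs.* Choose distinct points $\xi_1,\dots,\xi_{T^2}\in\mathbb F_q$ and distinct polynomials $\pi_1,\dots,\pi_J$ over $\mathbb F_q$ of degree less than $T$. Let $G_j$ be the clique on $T^2$ vertices with attributes $(i,\pi_j(\xi_i))$, and let $\mathcal G$ consist of these cliques. Two of them share at most $T-1$ attributes.

Let $E_j$ be the set of words made of $T$ distinct attributes of $G_j$. Each word in $E_j$ is the type of exactly one walk in $G_j$, and of no walk in another clique. Moreover,
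$$|E_j|=\prod_{i=0}^{T-1}(T^2-i)\ge\frac{T^{2T}}2,\qquad\|c(G_j)\|^2=\sum_{n=1}^TT^2(T^2-1)^{n-1}\le T^{2T}.$$

*The labels.* Put $a=\min\{1,B/\sqrt{2J}\}$. For $\chi\in\{\pm1\}^J$, let $\mathcal D_\chi$ choose $G_j$ uniformly and give it label $1$ with probability $\operatorname{sig}(a\chi_j)$. Take $S\equiv1$. Let $\gamma$ equal $a\chi_j/|E_j|$ on each $E_j$ and zero elsewhere. This vector is symmetric, it gives the Bayes prediction $a\chi_j$ on $G_j$, and $R(S)^2\|\gamma\|^2\le2Ja^2\le B^2$.

*Counting.* By (2), the output $f(G_j)$ of a network is a polynomial of degree at most $2T$ in its $P$ parameters. By (A3), the number of sign patterns of $(f(G_j))_{j\le J}$ is at most
$$(1600eT^2)^P\le e^{J/16}.$$
By Hoeffding's inequality, a uniform $\chi$ agrees with a given pattern in at least $3J/4$ positions with probability at most $e^{-J/8}$. So with probability at least $1-e^{-J/16}\ge1/2$ over $\chi$, every network has $\chi_jf(G_j)\le0$ for at least $J/4$ indices.

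At each such index, (A4) gives conditional excess risk at least $2(a/5)^2$. The total excess risk is then at least $a^2/50$, which proves case 1. In case 2, the argument applies to each $W$. The excess risk is always nonnegative, so averaging over $W$ yields a $\chi$ with mean excess risk at least $a^2/100$. ∎

The second bound holds for all learners, whether or not they output a network.

**Theorem 5.** Let $B\ge1$, $M\ge B^2\log K$ and $K\ge\max\{32,4B\sqrt M\}$. There is a set $\mathcal G$ such that every learner has, for some $\mathcal D$, expected risk at least $\ell_B^*+cB\sqrt{\log K/M}$.

*Proof.* Put
$$J=\lfloor K/2\rfloor,\qquad k=\big\lceil B\sqrt{M/\log J}\,\big\rceil,\qquad a=\frac B{2\sqrt k}.$$
The hypotheses give $B^2\le k\le2B\sqrt{M/\log J}\le K/2$, and so $a\le1$. Use center attributes $o_1,\dots,o_k$ and separate leaf attributes $1,\dots,J$. To draw a graph, choose $b\in[k]$ and $z\in\{0,1\}^J$ uniformly, and form the star with center $o_b$ and leaves $\{j:z_j=1\}$. Given hidden indices $j_1,\dots,j_k\in[J]$, its label is $1$ with probability $\operatorname{sig}(az_{j_b})$.

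Let $t=\sqrt{J+1}$. For each $b$, set $S(o_b,j_b)=t$ and $\gamma(o_b,j_b)=\gamma(j_b,o_b)=a/t$. Set all other entries to zero. Every walk of length at least three has weight zero, so $R(S)^2\le J+1+t^2=2t^2$. The prediction is $az_{j_b}$, and $R(S)^2\|\gamma\|^2\le4ka^2=B^2$. Thus the Bayes predictor lies in $\mathcal H_B$.

Draw the hidden indices independently and uniformly. Fix $b$ and condition on the other indices. Compare the sample law with the one in which stars centered at $o_b$ have uniform labels. By (A4), the divergence is at most $Ma^2/(8k)\le(\log J)/32$. Since $J\ge16$, Fano's inequality shows that every estimate of $j_b$ is wrong with probability at least $1/2$.

The functions $z\mapsto\operatorname{sig}(az_j)$ have pairwise squared $L^2$ distances at least $a^2/50$. Estimate $j_b$ by choosing the one nearest to the learner's predicted probability on stars centered at $o_b$. When this estimate is wrong, the predicted probability has squared error at least $a^2/200$. By (A4), the conditional excess risk is then at least $a^2/100$.

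Averaging over $b$ gives expected excess risk at least $a^2/200$. Finally, $a^2\ge\frac B8\sqrt{\log J/M}$. ∎

**Remark.** Suppose that the hypotheses of Theorems 3–5 hold. Integrate the tail bound in Theorem 3(1), and use the zero readout when the width term exceeds one. It follows that the minimax expected excess risk of learners that output a network of width $r$ is
$$B\sqrt{\frac{\log K}M}+\min\Big\{1,\ \frac{B^2}{r^{T/(T-1)}}\Big\},$$
up to polynomial factors in $T$. For each fixed $T\ge3$, the bounds match up to constants. For fixed $T$ and a data-independent embedding, the same holds with $r$ in place of $r^{T/(T-1)}$. Training the embedding therefore strictly improves the exponent.

### 5.4 Analysis for More General Settings

We now return to the benchmark of (1). Call a network *layer-dependent* if iteration $n$ uses its own embedding $W^{(n)}\in\mathbb R^{r\times K}$. Its output still has the form (2), now with
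$$g_n=\sum_j\theta_{nj}\,w_j^{(1)}\otimes\cdots\otimes w_j^{(n)}.$$

**Corollary 1.** For layer-dependent networks, Theorem 3 holds with the symmetry requirement removed from $\mathcal H_B$. In particular, suppose that the best linear classifier $\beta^*$ on $c(G)$ satisfies $R(S)\|\Lambda_S^{-1}\beta^*\|\le B$ for some $S\in\mathcal W$ with $\Lambda_S$ invertible. Then $\ell_B^*$ is the risk of $\beta^*$.

*Proof.* Use the alphabet $[K]\times[T]$, and define a linear map $\iota$ by
$$\iota e_v=\sqrt{n!}\;\Pi\,e_{((v_1,1),\dots,(v_n,n))},\qquad v\in[K]^n.$$
These images are unit vectors with disjoint supports. So $\iota$ is an isometry into the symmetric vectors over the larger alphabet.

For any $\gamma\in\mathcal X$, apply Theorem 1 to $\iota\gamma$ to obtain $g'$, and put $g=\iota^\top g'$. Since
$$\iota^\top(w^{\otimes n})=\sqrt{n!}\;w(\cdot,1)\otimes\cdots\otimes w(\cdot,n),$$
the vector $g$ comes from a layer-dependent network of width $r$. It has mean $\gamma$. It also satisfies $\langle g-\gamma,x\rangle=\langle g'-\iota\gamma,\iota x\rangle$, so the variance bound is unchanged.

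In the fixed mode, repeat the proof of Theorem 2 with independent phases $\zeta(a,t)$, applying Lemma 1 over the larger alphabet. Distinct types $v$ now give distinct monomials $\prod_t\zeta(v_t,t)$, so $\gamma$ need not be symmetric.

Lemma 5 does not use symmetry. The proof of Theorem 3 therefore applies on all of $\mathcal X$. ∎

**Remark.** The general AWARE model applies the activation $\sigma(z)=\max\{\alpha z,z\}$, with $0\le\alpha\le1$, in two places. It acts on the vertex embeddings, and on $W_gF_{(n)}$ before the sum over vertices, where $W_g$ is a trainable matrix. The trained guarantee carries over to this model.

For $\alpha>0$, the activation is invertible, so any real embedding can be realized. Duplicate the rows, take $W_g=\operatorname{diag}(I,-I)$, and use $\sigma(z)-\sigma(-z)=(1+\alpha)z$. This simulates our network exactly at width $2r$.

For $\alpha=0$, first replace each row $w$ by $T+1$ rows $w+t\mathbf 1$, with distinct values of $t$ large enough to make all entries positive. Lagrange interpolation at $t=0$ recovers $w^{\otimes n}$ for every $n\le T$. Width $2(T+1)r$ then suffices.

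## 6 Conclusion

We determined how the excess risk of attentive walk aggregation depends on the width, the sample size and the norm of the target. The optimal width dependence is $r^{-T/(T-1)}$ with a trained embedding and $1/r$ with a fixed one. Neither rate requires recovering the walk counts from the embedding.

The results have several limits. The upper and lower bounds differ by polynomial factors in $T$ for trained embeddings, and by possibly larger factors for fixed ones. The single-draw bound pays $1/\delta$ in its width term. We do not claim that Algorithm 1 runs in polynomial time, and its readout weights can be large. Finally, we treat one attribute per vertex and pairwise scores, which leaves neighborhood-normalized softmax attention open.

## Appendix A: Toolbox for Theoretical Analysis

**(A1) Complex Gaussian moments.** Let $w$ be a centered circular complex Gaussian vector with $\mathbb Eww^*=\Sigma$. Wick's formula states that $\mathbb E[w_{a_1}\cdots w_{a_n}\bar w_{b_1}\cdots\bar w_{b_{n'}}]$ is zero for $n\ne n'$. For $n=n'$, it equals $\sum_\pi\prod_t\Sigma_{a_tb_{\pi(t)}}$, where $\pi$ ranges over permutations of $[n]$. For a standard $z\in\mathbb C^L$, we have $\mathbb E\|z\|^{2j}=L(L+1)\cdots(L+j-1)$.

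**(A2) Uniform convergence** (see Mohri et al., 2018). Let $\chi$ be a vector of independent uniform signs.

- For a 1-Lipschitz loss, symmetrization and contraction give $\mathbb E\sup_f(\ell_{\mathcal D}-\ell_{\mathcal S})(f)\le\frac2M\mathbb E\sup_f\sum_i\chi_if(G_i)$.
- For unit vectors $u_1,\dots,u_N$, Massart's lemma gives $\mathbb E\max_j|\langle\chi,u_j\rangle|\le\sqrt{2\log(2N)}$.
- Suppose that changing one of $M$ independent inputs changes $\Psi$ by at most $b$. McDiarmid's inequality gives $\Pr[\Psi\ge\mathbb E\Psi+t]\le\exp(-2t^2/(Mb^2))$. Hoeffding's inequality is the case of a sum.

**(A3) Sign patterns** (Warren, 1968; Goldberg and Jerrum, 1995). If $J\ge P$, then $J$ real polynomials of degree at most $d\ge1$ in $P$ variables realize at most $(8edJ/P)^P$ sign vectors in $\{-1,0,1\}^J$.

**(A4) Logistic loss and testing** (see Cover and Thomas, 2006, for the inequalities of Pinsker and Fano). Suppose that $\Pr[y=1]=\operatorname{sig}(f^*)$. The excess loss of a prediction $f$ is the divergence
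$$D=\mathrm{KL}\big(\mathrm{Ber}(\operatorname{sig}f^*)\,\|\,\mathrm{Ber}(\operatorname{sig}f)\big).$$
Pinsker's inequality and $\ell''\le1/4$ give
$$2(\operatorname{sig}f^*-\operatorname{sig}f)^2\le D\le(f^*-f)^2/8.$$
By concavity, $\operatorname{sig}(a)-1/2\ge a/5$ for $0\le a\le1$.

Finally, let $j$ be uniform on $[J]$ and let the data have law $P_j$. Suppose that $\mathrm{KL}(P_j\|P_0)\le I$ for some law $P_0$ and all $j$. Fano's inequality states that every estimate of $j$ is wrong with probability at least $1-(I+\log2)/\log J$.
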